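# CONNECTEDNESS OF CONE-CONVEX SET-VALUED MAPPINGS AND CONTINUOUS SELECTIONS OF PARETO MINIMAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau–Rockafellar conditions of Pareto subdifferential calculus require a cone-convex set-valued mapping to be connected, that is, to have a continuous local selection. We study when this follows from closedness, for mappings into ordered Banach spaces whose values are bounded below in the order. On a nonzero finite-dimensional space, all such mappings with closed values are connected in the interior of their domains if and only if the ordering cone is regular. For epi-closed mappings from a nonzero Banach space into a Banach lattice, the corresponding property holds if and only if the norm of the lattice is order continuous. In contrast, every infinite-dimensional Banach space carries an epi-closed cone-convex mapping, with bounded values in a nonseparable Hilbert space ordered by a solid regular cone, whose domain has interior points and which is connected nowhere. Continuous selections of efficient values of perturbed convex problems are obtained as an application.

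**Keywords.** Cone-convex set-valued mappings; Connected mappings; Continuous selections; Pareto minimal points; Regular cones.

**2020 Mathematics Subject Classification.** 54C65, 46B40, 90C29, 90C31.

## 1. INTRODUCTION

Calculus rules for cone-convex set-valued mappings rest on two kinds of qualification conditions. In the composition rule of Echchaabaoui and Laghdir [5], the Attouch–Brézis condition asks for closed epigraphs, while the Moreau–Rockafellar condition asks that the outer mapping be *connected*. A lower semicontinuous convex function on a Banach space is continuous in the interior of its domain. It is therefore natural to ask whether a closed cone-convex set-valued mapping $F$ is connected there.

When the graph of $F$ is closed and convex, the Robinson–Ursescu theorem [13, 15] and Michael's theorem [9] give a positive answer. However, cone-convexity concerns only $F+Y_+$, where $Y_+$ is the ordering cone. The set $F(x)$ may be just the Pareto frontier of $F(x)+Y_+$, which need be neither convex nor closed. The question is thus whether Pareto minimal points can be chosen continuously.

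Semicontinuity of minimal point mappings was studied by Tanino [14] for finite-dimensional convex problems and by Bednarczuk [2] in ordered spaces. For nonconvex values, lower semicontinuity does not by itself give a selection, and Michael's finite-dimensional theorem [10] requires additional homotopy conditions. The closest selection results that we know are the parametric variational principles of Georgiev [7], Veselý [16], and Deville and Procházka [3], which concern scalar functions. The use of regular cones to produce a single nearly minimal point goes back to Németh [11].

We prove a selection theorem for minimal points that needs no compactness, reflexivity or separability. For finite-dimensional domains, it applies to every regular cone, even one with no interior point and no strictly positive functional. For arbitrary locally convex domains, it applies to order continuous Banach lattices and to cones with a bounded base. This last case is close in spirit to [3, 7, 16]. We then show that regularity is necessary for the result on closed-valued mappings. We also show that, for general regular cones, the theorem fails on *every* infinite-dimensional Banach space. This dependence on dimension recalls Pixley's example [12] in general selection theory. Here it occurs for the Pareto frontier of a mapping with closed convex graph.

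Section 2 fixes the notation and collects the tools. The selection theorem is proved in Section 3. Section 4 contains the characterizations and the counterexample, and Section 5 treats constrained set-valued optimization problems (SVOPs).

## 2. PRELIMINARIES

Throughout, $X$ is a real Hausdorff locally convex space, and $Y$ is a real Banach space ordered by a closed pointed convex cone $Y_+\neq\{0\}$. We write $y\le y'$ when $y'-y\in Y_+$. A set $S\subseteq Y$ is *minorized* if $S\subseteq a+Y_+$ for some $a\in Y$. "Bounded" always refers to the norm. We put
$$\operatorname{Min}S:=\{y\in S:\ S\cap(y-Y_+)=\{y\}\},\qquad p(y):=\operatorname{dist}(y,-Y_+).$$
The function $p$ is continuous and sublinear.

**Definition 2.1.** [5] Let $F:X\rightrightarrows Y$ and $\operatorname{epi}F:=\{(x,y):y\in F(x)+Y_+\}$. We call $F$

(i) *$Y_+$-convex* (resp., *epi-closed*) if $\operatorname{epi}F$ is convex (resp., closed);

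(ii) *connected at $x_0$* if it has a continuous selection on a neighborhood of $x_0$.

**Definition 2.2.** [8] The cone $Y_+$ is

(i) *regular* if every minorized decreasing sequence converges in norm;

(ii) *fully regular* if every bounded decreasing sequence converges in norm;

(iii) *normal* if, for some $\nu>0$, $0\le y\le y'$ implies $\|y\|\le\nu\|y'\|$.

Fully regular cones are regular, and regular cones are normal. In a reflexive space, the three notions coincide [8]. The cone has a *bounded base* if some $\ell\in Y^*$ satisfies $\|y\|\le\ell(y)$ on $Y_+$. Such a cone is fully regular.

The cone of a Banach lattice is regular exactly when the norm is order continuous, and fully regular exactly when the lattice is a KB-space. In an order continuous Banach lattice, for every $e\ge0$ and $\varepsilon>0$ there is a positive $\ell\in Y^*$ such that
$$\|y\|\le\ell(y)+\varepsilon\qquad\text{whenever }0\le y\le e.\tag{2.1}$$
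This is a consequence of the Dodds–Fremlin characterization of order continuity. For these facts, see [1, Chapter 4].

**Theorem 2.1.** [9] *A lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph.*

Let $\Phi$ be such a mapping, and let $g$ and $r>0$ be continuous with $\operatorname{dist}(g(t),\Phi(t))<r(t)$. Then $\Phi$ has a continuous selection $v$ with $\|v-g\|\le r$. To see this, apply the theorem to the closure of $\{y\in\Phi(t):\|y-g(t)\|<r(t)\}$.

For $F:X\rightrightarrows Y$ and $\delta>0$, we set
$$\Phi(x):=\operatorname{cl}(F(x)+Y_+),\qquad d(x,y):=\operatorname{dist}(y,\Phi(x)),$$
$$m_\delta(x,y):=\inf\{d(x,y-k):\ k\in Y_+,\ \|k\|=\delta\}.$$
The function $d(x,\cdot)$ is nonincreasing for the order. Hence the last infimum is unchanged if it is taken over $\|k\|\ge\delta$.

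**Definition 2.3.** A point $y\in\Phi(x)$ is *strictly minimal* if $m_\delta(x,y)>0$ for all $\delta>0$.

This is the notion used in [2], written in terms of distances.

**Lemma 2.1.** *Let $x\in\operatorname{dom}F$ and $y,y'\in Y$.*

(i) $m_\delta(x,y')\ge m_\delta(x,y)-p(y'-y)$.

(ii) *If $y'\in\Phi(x)$ and $p(y'-y)<m_\delta(x,y)$, then $\|y'-y\|\le\delta+p(y'-y)$.*

(iii) *If $F(x)$ or $F(x)+Y_+$ is closed, then every strictly minimal point of $\Phi(x)$ belongs to $\operatorname{Min}F(x)$.*

*Proof.* Write $y'=y-k_0+w$, with $k_0\in Y_+$ and $\|w\|$ arbitrarily close to $p(y'-y)$. Then $d(x,y'-k)\ge d(x,y-k)-\|w\|$, which gives (i). In (ii), we may assume $\|w\|<m_\delta(x,y)$. Since $d(x,y-k_0)\le\|w\|$, we obtain $\|k_0\|<\delta$, and (ii) follows.

A strictly minimal point $y$ is minimal in $\Phi(x)$. This proves (iii) when $F(x)+Y_+$ is closed. In general, $y=y_n+k_n+w_n$ with $y_n\in F(x)$, $k_n\in Y_+$ and $w_n\to0$. Then $d(x,y-k_n)\to0$, so $k_n\to0$ and $y\in\operatorname{cl}F(x)$. This proves the other case. □

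## 3. CONNECTEDNESS

In this section, $F:X\rightrightarrows Y$ is $Y_+$-convex and $\Omega:=\operatorname{int}\operatorname{dom}F\ne\emptyset$. We consider the conditions

$$\mathrm{(C)}\quad\begin{cases}\text{for each }x\in\Omega,\ F(x)\text{ or }F(x)+Y_+\text{ is closed},\\ d(\cdot,0)\text{ is bounded on some nonempty open set},\end{cases}$$

$$\mathrm{(R)_1}\quad Y_+\text{ is regular and each value of }F\text{ is minorized},$$

$$\mathrm{(R)_2}\quad Y_+\text{ is fully regular and each value of }F\text{ is bounded}.$$

**Remark 3.1.** The second line of (C) is necessary for connectedness at any point. It is automatic when $\dim X<\infty$, because $d(\cdot,0)$ is convex and finite on $\Omega$.

Both lines hold when $X$ is a Banach space and $F$ is epi-closed. Indeed, let $x_0\in\Omega$ and $y_0\in F(x_0)$. By the Robinson–Ursescu theorem, $F(x)+Y_+$ meets the unit ball centered at $y_0$ for all $x$ near $x_0$.

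**Lemma 3.1.** *Under* (C), *there is a continuous seminorm on $X$ with respect to which the functions $d(\cdot,y)$ are locally Lipschitz on $\Omega$, uniformly for $y$ in bounded sets.*

*Proof.* Choose a continuous seminorm such that $d(\cdot,0)$ is bounded on one of its balls. By convexity, every point of $\Omega$ is the center of such a ball. On that ball, the convex function $d(\cdot,y)$ lies between $0$ and $d(\cdot,0)+\|y\|$. It is therefore Lipschitz on the ball of half the radius, with a constant depending only on this bound and the radius. □

Points of $\Omega$ at seminorm distance zero have the same image under $\Phi$. After identifying them, we regard $\Phi$ as a mapping on a metric space $\widetilde\Omega$. When $\dim X<\infty$, we take the seminorm to be a norm, so that $\widetilde\Omega=\Omega$. By Lemma 3.1, $\Phi$ is lower semicontinuous, and $d$ and $m_\delta$ are continuous on $\widetilde\Omega\times Y$.

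We shall work in one of three settings:

$$\begin{array}{ll}\mathrm{(S)_1}&\dim X<\infty,\text{ and }\mathrm{(R)_1}\text{ or }\mathrm{(R)_2}\text{ holds};\\ \mathrm{(S)_2}&Y_+\text{ has a bounded base, and }\mathrm{(R)_1}\text{ or }\mathrm{(R)_2}\text{ holds};\\ \mathrm{(S)_3}&Y\text{ is a Banach lattice with positive cone }Y_+,\text{ and }\mathrm{(R)_1}\text{ holds}.\end{array}$$

The next lemma is the main step. Averages of nearly minimal points may be far from minimal, so we average directions of descent instead.

**Lemma 3.2.** *Assume* (C) *and one of* $\mathrm{(S)_1}$–$\mathrm{(S)_3}$. *Let $T\subseteq\widetilde\Omega$, let $u$ be a continuous selection of $\Phi$ on $T$, let $\eta:T\to(0,\infty)$ be continuous, and let $\delta>0$. Then $\Phi$ has a continuous selection $v$ on $T$ such that*
$$p(v(t)-u(t))\le\eta(t)\quad\text{and}\quad m_\delta(t,v(t))>0,\qquad\forall t\in T.$$

*Proof.* Put $u_0:=u$ and $\eta_j:=4^{-j-1}\eta$. Given a continuous selection $u_j$, define
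$$\mu_j(t):=m_\delta(t,u_j(t)),\qquad \lambda_j:=\min\{1,(2-\mu_j/\eta_j)^+\},\qquad W_j:=\{\mu_j<3\eta_j\}.$$
The open set $W_j$ contains the support of $\lambda_j$. It is covered by the open sets
$$\{t\in W_j:\ d(t,u_j(t)-k)<3\eta_j(t)\},\qquad k\in Y_+,\ \|k\|=\delta.$$
A subordinate locally finite partition of unity gives a continuous mapping $k_j:W_j\to Y_+$ such that $k_j(t)$ is a convex combination of vectors $k$ satisfying
$$k\in Y_+,\qquad\|k\|=\delta,\qquad d(t,u_j(t)-k)<3\eta_j(t).\tag{3.1}$$
If $\dim X=n<\infty$, then $W_j$ has covering dimension at most $n$. In that case we choose the partition so that at most $n+1$ vectors occur at each point (see [6]).

By convexity, $d(t,u_j(t)-k_j(t))<3\eta_j(t)$. Hence $\Phi$ has a continuous selection $u_j-k_j+w_j$ on $W_j$ with $\|w_j\|\le3\eta_j$. Set
$$u_{j+1}:=u_j-\lambda_jk_j+\lambda_jw_j\ \text{ on }W_j,\qquad u_{j+1}:=u_j\ \text{ elsewhere}.\tag{3.2}$$
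Since $\Phi$ has convex values, $u_{j+1}$ is a continuous selection of $\Phi$ on $T$.

On the open set $O_j:=\{\mu_j>2\eta_j\}$ we have $\lambda_j=0$. Thus $O_j\subseteq O_{j+1}$, and $u_l=u_j$ on $O_j$ for all $l\ge j$. If these sets cover $T$, we define $v:=u_j$ on $O_j$. This selection has the required properties, because $\sum_j3\eta_j=\eta$.

Suppose, to the contrary, that some $t$ lies in no $O_j$. From now on, all functions are evaluated at this point. We have $t\in W_j$ for every $j$. Moreover, $\lambda_j>1/6$ for every $j$. Indeed, $\lambda_j\le1/6$ would give $\mu_j>\eta_j$, and Lemma 2.1(i) would yield
$$\mu_{j+1}\ge\mu_j-3\lambda_j\eta_j>\eta_j/2=2\eta_{j+1}.$$

Put
$$s_l:=\sum_{j<l}\lambda_jk_j,\qquad a_l:=u_0+\sum_{j<l}\lambda_jw_j.$$
The sequence $(s_l)$ is increasing, $(a_l)$ converges to some $a_\infty$, and $a_l-s_l=u_l\in\Phi(t)$.

Under $\mathrm{(R)_1}$, we have $\Phi(t)\subseteq a+Y_+$ for some $a$. Then $s_j\le s_l\le a_l-a$ for $l\ge j$, and hence $s_j\le a_\infty-a$. Under $\mathrm{(R)_2}$, we have $0\le s_l\le a_l-b_l$ for a bounded sequence $(b_l)$, so $(s_l)$ is bounded by normality. In either case $(s_l)$ converges. Consequently,
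$$k_j\to0\qquad\text{and}\qquad u_j\to\bar y\ \text{ for some }\bar y\in\Phi(t).\tag{3.3}$$

We show that (3.3) is impossible in each setting. Under $\mathrm{(S)_1}$, one of the vectors $k$ in (3.1) has weight at least $1/(n+1)$. Thus $0\le k\le(n+1)k_j$, and normality gives $\|k_j\|\ge\delta/(\nu(n+1))$.

Under $\mathrm{(S)_2}$, the functional defining the bounded base satisfies $\ell(k_j)\ge\delta$.

Under $\mathrm{(S)_3}$, put $e:=\bar y-a\ge0$ and take $\ell$ from (2.1) with $\varepsilon=\delta/4$. For large $j$, every $k$ in (3.1) satisfies
$$\|(k-e)^+\|=\operatorname{dist}(\bar y-k,a+Y_+)\le d(t,\bar y-k)<\delta/2.$$
Hence $\|k\wedge e\|>\delta/2$ and $\ell(k)\ge\ell(k\wedge e)\ge\delta/4$. It follows that $\ell(k_j)\ge\delta/4$.

In all three settings, this contradicts $k_j\to0$. □

**Theorem 3.1.** *Let $F:X\rightrightarrows Y$ be $Y_+$-convex with $\Omega=\operatorname{int}\operatorname{dom}F\neq\emptyset$. Assume* (C) *and one of* $\mathrm{(S)_1}$–$\mathrm{(S)_3}$. *Then there is a continuous mapping $h:\Omega\to Y$ such that*
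$$h(x)\in\operatorname{Min}F(x),\qquad\forall x\in\Omega,$$
*and $h(x)$ is strictly minimal in $\Phi(x)$. In particular, $F$ is connected at every point of $\Omega$.*

*Given $x_0\in\Omega$ and a strictly minimal point $y_0$ of $\Phi(x_0)$, one can also require $h(x_0)=y_0$.*

*Proof.* Let $T\subseteq\widetilde\Omega$, let $h_0$ be a continuous selection of $\Phi$ on $T$, and let $\varepsilon_0:T\to(0,\infty)$ be continuous. For $i\ge1$, apply Lemma 3.2 to $h_{i-1}$, with $\delta=2^{-i}$ and $\eta=\varepsilon_{i-1}/2$. Call the resulting selection $h_i$, and put
$$\varepsilon_i(t):=\min\left\{\tfrac12\varepsilon_{i-1}(t),\ 2^{-i},\ \tfrac12m_{2^{-i}}(t,h_i(t))\right\}>0.$$
Sublinearity gives $p(h_l-h_i)\le\varepsilon_i$ for $l>i\ge0$. By Lemma 2.1(ii),
$$\|h_l-h_i\|\le2^{1-i},\qquad l>i\ge1.$$
Thus $(h_i)$ converges uniformly to a continuous selection $h$ of $\Phi$, and $p(h-h_i)\le\varepsilon_i$ for all $i\ge0$. Lemma 2.1(i) gives $m_{2^{-i}}(t,h(t))>0$ for all $i\ge1$, so $h(t)$ is strictly minimal. Taking $T=\widetilde\Omega$ and using Theorem 2.1 and Lemma 2.1(iii), we obtain the first assertion.

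For the last assertion, let $t_0$ be the class of $x_0$, and choose $h_0$ on $\widetilde\Omega$ with $h_0(t_0)=y_0$. Apply the construction on $T=\widetilde\Omega\setminus\{t_0\}$ with $\varepsilon_0(t)=\operatorname{dist}(t,t_0)$, and set $h(t_0):=y_0$. For each $\delta>0$, we have $\varepsilon_0(t)<m_\delta(t,h_0(t))$ near $t_0$. There, Lemma 2.1(ii) gives $\|h(t)-h_0(t)\|\le\delta+\varepsilon_0(t)$. Hence $h$ is continuous at $t_0$. □

## 4. CHARACTERIZATIONS

We first show that the assumptions on the cone are the right ones.

**Theorem 4.1.** *Let $X\ne\{0\}$ be a Banach space.*

(i) *Suppose that $\dim X<\infty$. The cone $Y_+$ is regular (resp., fully regular) if and only if every $Y_+$-convex $F:X\rightrightarrows Y$ with closed minorized (resp., closed bounded) values is connected at every interior point of its domain.*

(ii) *A Banach lattice $Y$ has order continuous norm if and only if every $Y_+$-convex epi-closed $F:X\rightrightarrows Y$ with minorized values is connected at every interior point of its domain.*

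(iii) *Suppose that $\dim X<\infty$. A Banach lattice $Y$ is a KB-space if and only if the property in* (ii) *holds with bounded values in place of minorized values.*

*Proof.* The direct implications follow from Theorem 3.1 and Remark 3.1. For the converses, let $(y_n)$ be a divergent decreasing sequence that is minorized (resp., bounded). Partition $\mathbb R$ into countably many dense sets. Their preimages under a nonzero continuous linear functional form a partition of $X$ into dense sets $X_1,X_2,\dots$

(i) Any cluster point of $(y_n)$ lies below every $y_n$. By pointedness, there is at most one. Passing to a subsequence, we may assume that there is none. The sets $S_i:=\{y_n:n\ge i\}$ are then closed and have empty intersection.

Define $F(x):=S_i$ for $x\in X_i$. Its epigraph is the convex set $X\times\bigcup_n(y_n+Y_+)$. By density, a continuous selection on a nonempty open set would take its values in every $S_i$, which is impossible.

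(ii) and (iii). Consider the closed convex set
$$S:=\operatorname{cl}\bigcup_n(y_n+Y_+)=\{y:\ \|(y_n-y)^+\|\to0\},$$
and put $S_i:=S\cap(y_i-Y_+)$. For $n\ge i$, we have $(y_n-y\wedge y_i)^+=(y_n-y)^+$. Thus $y\in S$ implies $y\wedge y_i\in S_i$, and so $S_i+Y_+=S$.

The sets $S_i$ are closed, and they are minorized when $(y_n)$ is. They are bounded when $(y_n)$ is, since every $y\in S_i$ satisfies
$$y^+\le y_i^+,\qquad y^-\le y_n^-+(y_n-y)^+.$$
Their intersection is empty, because a common point $y$ would satisfy $y_n-y=(y_n-y)^+\to0$. The mapping equal to $S_i$ on $X_i$ has epigraph $X\times S$ and, as in (i), is connected nowhere. □

We now show that the restriction on the dimension in $\mathrm{(S)_1}$ cannot be removed. Let $\Gamma$ have the cardinality of the continuum, let $E:=\ell^2(\Gamma)$ with unit vectors $(e_s)_{s\in\Gamma}$, and let $Y:=E\times\mathbb R$. Consider the closed convex cones
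$$K_1:=E_+\times\mathbb R_+,\qquad K_2:=\{(v,\alpha):\ \|v^-\|\le\alpha\}.$$
The first is the natural lattice cone. The second has $(0,1)$ as an interior point, so every bounded set is minorized for it.

The cone $K_2$ is normal. Indeed, $0\le(v,\alpha)\le(w,\beta)$ implies $0\le\alpha\le\beta$, $\|v^-\|\le\alpha$ and $\|v^+\|\le\|w\|+\beta-\alpha$. Since $Y$ is a Hilbert space, both cones are fully regular.

**Theorem 4.2.** *Let $X$ be an infinite-dimensional Banach space, and let $Y_+$ be $K_1$ or $K_2$. There is a $Y_+$-convex epi-closed mapping $F:X\rightrightarrows Y$, with bounded image and $0\in\operatorname{int}\operatorname{dom}F$, that is connected at no point. It has the form $F(x)=\operatorname{Min}D(x)$, where $D$ has closed convex graph and bounded image.*

*Proof.* For $j\ge1$, put
$$\theta_j:=10^{-6j},\qquad \rho_j:=20^{-j},\qquad r_j:=\rho_j/4,\qquad n_j:=4^{j+2}/\theta_j.$$
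Let $B_j$ be the closed unit ball of $\mathbb R^{n_j}$ for the Euclidean norm $|\cdot|$. We take $\Gamma:=\prod_j\mathbb R^{n_j}$ and write its elements as $s=(s_j)$.

*Step 1: Euclidean coordinates on $X$.* We construct linear operators $T_j:X\to\mathbb R^{n_j}$ and continuous mappings $L_j:B_j\to X$ with finite-dimensional ranges such that, for $b\in B_j$ and $i<j$,
$$\|T_j\|\le1,\qquad\|L_j(b)\|\le2,\qquad|T_jL_j(b)-b|\le\tfrac1{20},\qquad T_jL_i=0.\tag{4.1}$$
The annihilator of the ranges of $L_1,\dots,L_{j-1}$ is an infinite-dimensional subspace of $X^*$. Dvoretzky's theorem [4] provides a linear mapping $R$ from $\mathbb R^{n_j}$ into it with $|c|/2\le\|Rc\|\le|c|$. Define $T_j$ by $\langle T_jx,c\rangle=\langle Rc,x\rangle$.

Comparing support functions shows that the closure of $\{T_jx:\|x\|\le2\}$ contains $B_j$. Cover $B_j$ by finitely many open balls of radius $1/20$ with centers $T_jx_l$, where $\|x_l\|\le2$. Averaging the $x_l$ with a subordinate partition of unity gives $L_j$.

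*Step 2: a family of convex sets.* For $z\in E_+$ and $c\in\mathbb R^{n_j}$, put
$$g_j(z):=\sum_{s\in\Gamma}(z_s-\theta_j)^+,\qquad g_{j,c}(z):=\sum_{s:\,|s_j-c|>r_j}(z_s-\theta_j)^+.$$
These functions are convex, nondecreasing and lower semicontinuous. Define
$$\beta_{j,c}(x):=4^j\left(1+r_j^{-2}|T_jx-c|^2\right),$$
$$A:=\{z\in E_+:\ g_j(z)\le2\cdot4^j\ \ \forall j\},\qquad A(x):=\{z\in A:\ g_{j,c}(z)\le\beta_{j,c}(x)\ \ \forall j,c\}.$$
These sets are closed and convex, and they contain $0$.

Fix $z\in A$ and let $N(\tau):=\#\{s:z_s>\tau\}$, so that $g_j(z)=\int_{\theta_j}^\infty N(\tau)\,d\tau$. Since $\theta_j-\theta_{j+1}\ge\theta_j/2$, the bound on $g_{j+1}$ gives
$$\#\{s:\ z_s>\theta_j\}\le n_j.\tag{4.2}$$
Furthermore,
$$\sum_s\min\{z_s,\theta_i\}^2=\int_0^{\theta_i}2\tau N(\tau)\,d\tau\le\sum_{l\ge i}2\theta_l\,g_{l+1}(z)\le25\cdot500^{-2i}.$$
In particular, $\|z\|\le g_1(z)+1\le9$.

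Put $z^{(1)}:=0$, and $z^{(j)}_s:=(z_s-\theta_{j-1})^+$ for $j\ge2$. For $j\ge2$ we have $g_j(z^{(j)})\le g_{j-1}(z)$. Therefore, for all $j\ge1$,
$$0\le z^{(j)}\le z,\qquad g_j(z^{(j)})\le4^j/2,\qquad\|z-z^{(j)}\|\le\varepsilon_j:=9\cdot500^{1-j}.\tag{4.3}$$
Note that $\sum_j\varepsilon_jr_j^{-2}<\infty$.

We claim that, for $z\in A$ and numbers $\kappa_j\ge0$,
$$g_{j,c}(z)\le(1+\kappa_j)\beta_{j,c}(x)\ \ \forall j,c\quad\Longrightarrow\quad\operatorname{dist}(z,A(x))\le2\sum_j\varepsilon_j\kappa_j.\tag{4.4}$$
Let $\tau_j:=\min\{1,2\kappa_j\}$ and $w^j:=(1-\tau_j)z+\tau_jz^{(j)}$. By (4.3),
$$g_{j,c}(w^j)\le\big[(1-\tau_j)(1+\kappa_j)+\tau_j/2\big]\beta_{j,c}(x)\le\beta_{j,c}(x).$$
By monotonicity, the coordinatewise infimum $w:=\inf_jw^j$ belongs to $A(x)$. Since $0\le z-w\le\sum_j(z-w^j)$, the claim follows from (4.3).

*Step 3: the mapping $F$.* For $x,x'\in X$ and $a_j:=\|x-x'\|/r_j$, we have
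$$\beta_{j,c}(x')\le(1+a_j+a_j^2)\beta_{j,c}(x).$$
By (4.4), $x\mapsto A(x)$ is continuous for the Hausdorff distance.

Define the continuous quadratic form
$$q(x):=2\sum_j\varepsilon_jr_j^{-2}|T_jx|^2.$$
Let $z^1\in A(x_1)$, $z^2\in A(x_2)$ and $\lambda\in[0,1]$. The points $x=\lambda x_1+(1-\lambda)x_2$ and $z=\lambda z^1+(1-\lambda)z^2$ satisfy the hypothesis of (4.4) with
$$\kappa_j=\lambda(1-\lambda)r_j^{-2}|T_j(x_1-x_2)|^2.$$
Hence
$$\operatorname{dist}(z,A(x))\le\lambda q(x_1)+(1-\lambda)q(x_2)-q(x).$$
It follows that the continuous function $(x,v)\mapsto\operatorname{dist}(-v,A(x))+q(x)$ is jointly convex. Set
$$D(x):=\{(v,\alpha):\ \operatorname{dist}(-v,A(x))+q(x)\le\alpha\le1\},\qquad F(x):=\operatorname{Min}D(x).$$
The graph of $D$ is closed and convex, its image is bounded, and its domain is $\{q\le1\}$.

The values of $D$ are weakly compact. By Zorn's lemma, every point of $D(x)$ lies above a minimal point, so $\operatorname{epi}F=\operatorname{epi}D$. This set is convex. To see that it is closed, let $(x_n,y_n)\to(x,y)$ with $y_n\ge y_n'\in D(x_n)$. A weak subsequential limit $y'$ of $(y_n')$ satisfies $y'\in D(x)$ and $y'\le y$.

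*Step 4: a consequence of minimality.* Suppose that $(v(\cdot),\alpha(\cdot))$ is a continuous selection of $F$ on a neighborhood $U$ of a point $x_0$. Let $z(x)$ be the point of $A(x)$ nearest to $-v(x)$. The Hausdorff continuity of $A(\cdot)$ and the parallelogram law show that $z(\cdot)$ is continuous. Moreover,
$$z(x)+\tau e_s\notin A(x),\qquad\forall s\in\Gamma,\ \tau>0.\tag{4.5}$$
Otherwise $(v(x)-\tau e_s,\alpha(x))$ would belong to $D(x)$. This contradicts minimality, since $(e_s,0)\in Y_+$.

We claim that, for all $x\in U$ and $J\ge1$,
$$\exists j\ge J,\ \exists s\in\Gamma:\qquad z_s(x)>\theta_j\quad\text{and}\quad|s_j-T_jx|\le r_j.\tag{4.6}$$
Suppose not, and write $z=z(x)$ and $\bar s=(T_jx)_j\in\Gamma$. Then $z_{\bar s}\le\theta_j$ for all $j\ge J$, so $z_{\bar s}=0$. Also,
$$g_j(z)=g_{j,T_jx}(z)\le4^j,\qquad j\ge J.$$
Put $z':=z+\theta_Je_{\bar s}$. We have $g_j(z')=g_j(z)$ for $j\le J$, and $g_j(z')\le4^j+1$ for $j>J$. Thus $z'\in A$.

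If $|T_jx-c|\le r_j$, then $g_{j,c}(z')=g_{j,c}(z)$. If $|T_jx-c|>r_j$, then $g_{j,c}(z')\le2\cdot4^j\le\beta_{j,c}(x)$. Hence $z'\in A(x)$, contrary to (4.5).

*Step 5: a fixed point argument.* We adapt the classical proof that the Hilbert cube is strongly infinite-dimensional (see [6]). On the compact convex set $Q:=\prod_{j\ge J}B_j$, define the continuous mapping
$$x(b):=x_0+\sum_{j\ge J}\rho_jL_j(b_j),$$
where $J$ is so large that $x(Q)\subseteq U$. By (4.1),
$$|T_jx(b)-T_jx_0-\rho_jb_j|\le\left(\tfrac1{20}+\tfrac2{19}\right)\rho_j<\rho_j/4.\tag{4.7}$$
For $j\ge J$ and $s\in\Gamma$, put $c_{j,s}:=(s_j-T_jx_0)/\rho_j$ and
$$\varphi_{j,s}(b):=\big(z_s(x(b))-\theta_j\big)^+\big(\tfrac12-|b_j-c_{j,s}|\big)^+.$$
By (4.6) and (4.7), the open sets $\{\varphi_{j,s}>0\}$ cover $Q$. Choose a finite subcover, indexed by a set $I$ of pairs $(j,s)$.

For $(j,s)\in I$, choose $c'_{j,s}\in\mathbb R^{n_j}$ with $|c'_{j,s}-c_{j,s}|<1/2$. We take these vectors in general position, so that for each $j$ any family of at most $n_j$ of them is linearly independent. Define
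$$f_j(b):=\sum_{s:\,(j,s)\in I}\varphi_{j,s}(b)\,c'_{j,s}.$$
By (4.2), at most $n_j$ coefficients in this sum are nonzero. Since the chosen sets cover $Q$, the mappings $f_j$, $j\ge J$, have no common zero.

On the other hand, $\varphi_{j,s}(b)>0$ implies $|c'_{j,s}-b_j|<1$. Therefore
$$\langle f_j(b),b_j\rangle\ge0\qquad\text{whenever }|b_j|=1.\tag{4.8}$$
Let $\pi_j$ be the metric projection onto $B_j$. By the Schauder–Tychonoff theorem, the continuous self-mapping $b\mapsto\big(\pi_j(b_j-f_j(b))\big)_{j\ge J}$ of $Q$ has a fixed point $b$. Choose $j$ with $f_j(b)\ne0$. Then $|b_j|=1$ and $f_j(b)$ is a negative multiple of $b_j$, which contradicts (4.8). □

Combining Theorems 3.1 and 4.2, we obtain the following characterization of the domain space.

**Corollary 4.1.** *For a Banach space $X$, the following statements are equivalent.*

(i) *$X$ is finite-dimensional.*

(ii) *For every Banach space $Y$ ordered by a regular cone, every $Y_+$-convex epi-closed mapping $F:X\rightrightarrows Y$ with minorized values is connected at every interior point of its domain.*

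**Remark 4.1.** The cone $K_2$ shows that the lattice assumption in $\mathrm{(S)_3}$ cannot be dropped. The cone $K_1$ shows that $\mathrm{(R)_1}$ cannot be replaced there by $\mathrm{(R)_2}$. Step 4 uses the uncountability of $\Gamma$, and the values of $F$ are not claimed to be closed. We do not know whether a similar example exists with a separable range space, or with closed values.

## 5. APPLICATIONS TO CONSTRAINED SVOPs

Let $X$ and $Z$ be Banach spaces, and let $Z_+\subseteq Z$ be a closed pointed convex cone. For $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:Z\rightrightarrows Y$, condition $\mathrm{(MR)_2}$ of [5] requires $H$ to be connected at a point of $G(\operatorname{dom}F\cap\operatorname{dom}G)$. Connectedness is possible only at interior points of the domain. Thus Theorem 3.1 and Remark 3.1 give the following.

**Corollary 5.1.** *Let $H$ be $Y_+$-convex and epi-closed, and suppose that one of* $\mathrm{(S)_1}$–$\mathrm{(S)_3}$ *holds for $H:Z\rightrightarrows Y$. Then the connectedness requirement in* $\mathrm{(MR)_2}$ *is equivalent to*
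$$G(\operatorname{dom}F\cap\operatorname{dom}G)\cap\operatorname{int}\operatorname{dom}H\neq\emptyset.$$

We finally perturb the constrained problem studied in [5, Section 4]:
$$(\mathrm P_z)\quad\begin{cases}\text{Minimize }F(x),\\ G(x)\cap(z-Z_+)\ne\emptyset,\\ x\in C.\end{cases}$$
Let $V(z)$ be the union of the sets $F(x)$ over the feasible points of $(\mathrm P_z)$. Then $\operatorname{Min}V(z)$ is the set of its efficient values.

**Theorem 5.1.** *Let $C\subseteq X$ be convex and weakly compact, and let $F$ and $G$ be convex and epi-closed with respect to $Y_+$ and $Z_+$. Assume that one of the following conditions holds:*

(i) *$\dim Z<\infty$, $Y_+$ is regular, and $F(C)$ is minorized;*

(ii) *$\dim Z<\infty$, $Y_+$ is fully regular, and $F(C)$ is bounded;*

(iii) *$Y_+$ has a bounded base, and $F(C)$ is minorized or bounded;*

(iv) *$Y$ is a Banach lattice with order continuous norm, and $F(C)$ is minorized.*

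*Then there is a continuous mapping*
$$h:\operatorname{int}\big(G(C\cap\operatorname{dom}F)+Z_+\big)\to Y$$
*such that $h(z)$ is an efficient value of $(\mathrm P_z)$ for every $z$ in its domain. Under the Slater condition $G(C\cap\operatorname{dom}F)\cap(-\operatorname{int}Z_+)\neq\emptyset$, this domain is a neighborhood of $0$.*

*Proof.* We have $\operatorname{dom}V=G(C\cap\operatorname{dom}F)+Z_+$. The epigraph of $V$ is the projection onto $Z\times Y$ of
$$\{(x,z,y):\ x\in C,\ (x,z)\in\operatorname{epi}G,\ (x,y)\in\operatorname{epi}F\}.$$
This set is closed and convex, hence weakly closed. Since $C$ is weakly compact, its projection is closed and convex. Thus $V$ is $Y_+$-convex and epi-closed.

If $\operatorname{int}\operatorname{dom}V$ is empty, there is nothing to prove. Otherwise $V$ satisfies (C) by Remark 3.1. As $V(z)\subseteq F(C)$, each of (i)–(iv) places $V$ in one of the settings $\mathrm{(S)_1}$–$\mathrm{(S)_3}$, and Theorem 3.1 provides $h$. Finally, the Slater condition gives $0\in\operatorname{int}\operatorname{dom}V$. □
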